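\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\BRR}{BR\text{-}R}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries A Short Regret Analysis of Quantile Bayesian Risk MDPs\\
via the Running Posterior Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner that plans with posterior quantiles can move from caution to optimism by raising its quantile levels as data arrive. Song, Wang, and Zhou (2026) designed such an algorithm, AQ-BRMDP, for discounted Markov decision processes, and proved $\widetilde O(\sqrt T)$ Bayesian regret against both the true optimal value and a robust optimal value. We give a short, self-contained proof of their theorem. A telescoping sum reduces both regrets to one-step errors. We measure these errors against the running posterior mean, which is exactly the conditional law of the next state, and bound them on every sample path. No confidence event, count-doubling argument, or truncation of episodes is needed. The resulting bounds have explicit constants, hold for every $T\ge1$, and improve one term by a factor $(1-\gamma)^{-1/2}$. Centering at the posterior mean also gives a short proof of the asymptotic normality theorem of the same paper.
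\end{abstract}

\section{Introduction}

In online reinforcement learning (RL), uncertainty about the environment is a reason for caution when data are scarce and a reason to explore later on. The quantile Bayesian risk-aware Markov decision process (BR-MDP) expresses both attitudes with one parameter. Its Bellman backup evaluates the expected next-state value at a posterior quantile, which is pessimistic at low levels and optimistic at high levels. The algorithm AQ-BRMDP of \citet{song2026} adjusts these levels according to visit counts and replans at random times, which divide the interaction into pseudo-episodes. Their main theorem (Theorem~2 there) bounds its Bayesian regret against the true optimal value and against a robust optimal value.

The original proof compares each planned quantile with the unknown true transition vector. Two difficulties follow. The true kernel has to be located, which is done with high-probability concentration events. The resulting error bounds also involve the visit counts at the last replanning time, which are out of date. To sum them, the proof continues the last pseudo-episode past the horizon, separates long pseudo-episodes from short ones, and splits the short ones according to whether some count doubles.

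Both difficulties disappear if the planned quantile is compared with the \emph{running} posterior mean, the one that includes the transitions observed since the last replanning time. The algorithm never computes this mean. It is, however, the exact conditional law of the next state, so the true kernel drops out of the one-step errors in expectation. It is also a weighted average of the old posterior mean and the new observations, and the weight of the old mean is what converts an error bound in the old count into one in the current count.

Our contributions are as follows.
\begin{enumerate}
\item We prove both regret bounds of \citet{song2026} from two identities: a telescoping sum weighted by the time since the last replanning, and the averaging formula just described. Every step is proved here. Beyond Dirichlet conjugacy and the law of large numbers, the only probabilistic tool we quote is Hoeffding's lemma.
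\item The bounds are slightly stronger than the original ones. The hypothesis $T\ge S^2A$ is removed, the term involving the schedule parameter has the factor $(1-\gamma)^{-3/2}$ in place of $(1-\gamma)^{-2}$, and the logarithms do not depend on $S$, $A$, or $\gamma$.
\item As a complement, we give a short proof of the asymptotic normality of the quantile BR-MDP value (Theorem~1 there). The regret analysis does not use it.
\end{enumerate}

\subsection{Related Work}

The BR-MDP was developed by \citet{lin2022} and \citet{wang2023}. The quantile schedule, the algorithm, the two benchmarks, and the two theorems reproved here are due to \citet{song2026}, and we know of no other proof of these theorems. We keep their optimism argument, which is our Lemma~\ref{lem:opt}. Weights equal to the time since the last replanning already appear in their value decomposition (their Lemmas~2 and~3), which is obtained by rearranging infinite series within each pseudo-episode. Our Lemma~\ref{lem:tel} is a finite telescoping counterpart of it. Geometric pseudo-episodes come from \citet{xu2024}, whose analysis of posterior sampling uses confidence sets and treats long pseudo-episodes separately.

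Posterior quantiles were used for exploration by \citet{kaufmann2012} in bandits and by \citet{tiapkin2022} in episodic RL. In the Bayesian regret analysis of posterior sampling, \citet{osband2017} center Dirichlet deviations at the posterior mean from the start of the episode, and \citet{goo2026} reach the minimax leading order using confidence sets around the empirical kernel. That the running posterior mean is the predictive law of the next state is the basis of Bayes-adaptive MDPs \citep{duff2002}. Our use of it to remove the confidence events and the doubling argument is the main new step.

Finally, two ingredients are standard. The martingale proof of the Dirichlet tail bound is due to \citet{elder2016}, and the optimal constant was found by \citet{marchal2017}. The summation over visit counts is familiar from \citet{jaksch2010}.

\section{Bayesian Risk-Aware MDPs}

\subsection{Quantile Bayesian Risk MDPs}

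\paragraph{True Environment.}
The state space $\mathcal S$ has $S$ elements and the action space $\mathcal A$ has $A$ elements. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, while the transition vectors $P^c_{s,a}$ are unknown. Put $H:=1/(1-\gamma)$. Policies are maps $\pi:\mathcal S\to\mathcal A$. The discounted value $V^\pi$ and the optimal value $V^*$ lie in $[0,H]^S$ and solve
\[
V^\pi(s)=r(s,\pi(s))+\gamma (P^c_{s,\pi(s)})^\top V^\pi,
\qquad
V^*(s)=\max_a\bigl\{r(s,a)+\gamma (P^c_{s,a})^\top V^*\bigr\}.
\]

\paragraph{Bayesian Risk Value Function.}
For $\eta\in(0,\infty)^S$ and $\beta\in(0,1)$, let
\[
\rho^\beta_\eta(P^\top V):=\inf\{z:\Prob(P^\top V\le z)\ge\beta\},\qquad P\sim\Dir(\eta).
\]
Given Dirichlet parameters $\phi(s,a)$ and levels $\alpha(s,a)$, we abbreviate $\rho^{\alpha(s,a)}_{\phi(s,a)}$ to $\rho^{\alpha}_{\phi(s,a)}$. The quantile BR-MDP values are defined by
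\begin{align*}
V^\pi_{\phi,\alpha}(s)&=r(s,\pi(s))+\gamma\rho^\alpha_{\phi(s,\pi(s))}(P^\top V^\pi_{\phi,\alpha}),\\
V^*_{\phi,\alpha}(s)&=\max_a\bigl\{r(s,a)+\gamma\rho^\alpha_{\phi(s,a)}(P^\top V^*_{\phi,\alpha})\bigr\}.
\end{align*}
Quantiles are monotone and commute with adding constants. The right-hand sides therefore define monotone $\gamma$-contractions in the sup norm that preserve $[0,H]^S$, and each equation has a unique solution, which lies in $[0,H]^S$.

\paragraph{Posterior Quantiles and Posterior Means.}
The next lemma is our only concentration estimate. It is proved in Appendix~\ref{app:dir}.

\begin{lemma}[Dirichlet quantiles]\label{lem:dir}
Let $\eta\in(0,\infty)^S$, $n:=\sum_x\eta(x)$, $V\in[0,H]^S$, and $\mu:=\eta^\top V/n$. For every $\beta\in(0,1)$,
\[
-H\sqrt{\frac1{2n}\ln\frac1\beta}
\;\le\;\rho^\beta_\eta(P^\top V)-\mu\;\le\;
H\sqrt{\frac1{2n}\ln\frac1{1-\beta}}.
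\]
\end{lemma}

\subsection{Asymptotic Analysis}

In this subsection $P^c$, a policy $\pi$, and a level $\alpha\in(0,1)$ are fixed. Observe a trajectory $s_0,\dots,s_N$ under $\pi$, and let $\phi$ be the posterior parameters obtained from independent $\Dir(1,\dots,1)$ priors. Let $N_s$ count the indices $i<N$ with $s_i=s$, let $P^c_\pi$ be the transition matrix of $\pi$, and let $z_\alpha$ be the standard normal $\alpha$-quantile.

\begin{theorem}[Asymptotic normality; \citealp{song2026}]\label{thm:clt}
Suppose that $N_s/N\to\bar n_s\in(0,1)$ almost surely for every $s$, and define $\sigma(s)\ge0$ by $\sigma^2(s):=\operatorname{Var}_{s'\sim P^c_{s,\pi(s)}}[V^\pi(s')]/\bar n_s$. Then
\[
\sqrt N\,(I-\gamma P^c_\pi)(V^\pi_{\phi,\alpha}-V^\pi)
\Rightarrow
\mathcal N\bigl(\gamma z_\alpha\sigma,\ \gamma^2\diag(\sigma^2)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}.

\section{Online RL via Adaptive Quantile Scheduling}

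We now describe AQ-BRMDP. The rows of $P^c$ are drawn independently from $\Dir(1,\dots,1)$, and the initial state $s_1$ is fixed. Let $N_t(s,a,x)$ count the transitions from $(s,a)$ to $x$ made before time $t$, and put $N_t(s,a):=\sum_xN_t(s,a,x)$.

\paragraph{Pseudo-Episodes.}
Set $X_1=0$, and let $X_2,X_3,\dots$ be independent $\mathrm{Bernoulli}(\gamma)$ coins, independent of $P^c$ and of the transition noise. Pseudo-episode $k$ begins at the time $t_k$ of the $k$th zero. We write $k(t)$ for the pseudo-episode containing $t$, and call $\ell_t:=t-t_{k(t)}+1$ its \emph{age} at time $t$.

\paragraph{Schedule and Policy.}
The algorithm has parameters $\ua\in(0,1)$ and $\delta>0$. Let $N_k^+(s,a):=\max\{N_{t_k}(s,a),1\}$, and let $\bar N_k^+$ be the average of these numbers over all pairs. At time $t_k$ the algorithm sets $\phi_k(s,a,x):=1+N_{t_k}(s,a,x)$ and
\[
\alpha_k(s,a):=\max\Bigl\{1-\delta\,\frac{N_k^+(s,a)}{\bar N_k^+}\,g_k,\ \ua\Bigr\},
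\qquad g_k:=\frac{\ln(2k)}{\sqrt k}.
\]
It computes $V_k:=V^*_{\phi_k,\alpha_k}$ and a policy $\pi_k$ attaining the maximum in the corresponding Bellman equation, with a fixed tie-breaking rule. It then plays $a_t=\pi_{k(t)}(s_t)$. As in \citet{song2026}, planning is exact.

Fix a horizon $T\ge1$ and put
\[
\kappa:=\max\Bigl\{\ln\frac1{1-\ua},\ \ln\frac{2T^2}{\delta}\Bigr\},
\qquad \uk:=\ln\frac1{\ua},
\qquad \tau:=3+\ln T.
\]
Besides $\alpha_k\ge\ua$, we need only two properties of the schedule:
\begin{equation}\label{eq:sched}
\sum_{s,a}\bigl(1-\alpha_k(s,a)\bigr)\le\delta SA\,g_k,
\qquad
\ln\frac1{1-\alpha_k(s,a)}\le\kappa\quad\text{if }t_k\le T.
\end{equation}
The first holds because the ratios $N_k^+(s,a)/\bar N_k^+$ sum to $SA$. The second holds because each ratio is at least $1/T$ and $g_k\ge1/(2T)$.

\section{Regret Analysis}

The Bayesian regrets against the true and robust benchmarks are
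\begin{align*}
BR(T)&:=\sum_{t=1}^T\E\bigl[V^*(s_t)-V^{\pi_{k(t)}}(s_t)\bigr],\\
\BRR(T)&:=\sum_{t=1}^T\E\bigl[V^*_{\phi_{k(t)},\ua}(s_t)-V^{\pi_{k(t)}}_{\phi_{k(t)},\ua}(s_t)\bigr].
\end{align*}
These are the definitions of \citet{song2026}, with the steps indexed by time. The expectations include the draw of $P^c$.

Let $\F_t$ be generated by $s_1,\dots,s_t$ and by \emph{all} the coins. Then every $t_k$, $k(t)$, and $\ell_t$ is $\F_1$-measurable, and $a_t$ is $\F_t$-measurable. Given the coins, the likelihood of the observed states is $\prod_{u<t}P^c_{s_u,a_u}(s_{u+1})$. Hence $P^c_{s,a}$ has law $\Dir(1+N_t(s,a,\cdot))$ given $\F_t$, and law $\Dir(\phi_k(s,a))$ given $\F_{t_k}$. In particular,
\begin{equation}\label{eq:pred}
\Prob(s_{t+1}=x\mid\F_t)=\bar P_t(x):=\frac{1+N_t(s_t,a_t,x)}{n_t},
\qquad n_t:=S+N_t(s_t,a_t).
\end{equation}
We call $\bar P_t$ the \emph{running posterior mean}. The first lemma allows us to replace either benchmark by $V_k$.

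\begin{lemma}[Optimism; \citealp{song2026}]\label{lem:opt}
For each $k$, we have $V^*_{\phi_k,\ua}\le V_k$ componentwise, and $\Prob(V^*\not\le V_k\mid\F_{t_k})\le\delta SA\,g_k$.
\end{lemma}

It remains to bound the gap between $V_k$ and the value of $\pi_k$ under each criterion. The next lemma turns any such gap into one-step errors.

\begin{lemma}[Telescoping by age]\label{lem:tel}
Let $D_1,D_2,\dots$ be random vectors in $[-H,H]^S$ such that, for every $t$, the vector $D_{k(t)}$ is determined by $P^c$, $X_1,\dots,X_t$, and $s_1,\dots,s_t$. Then
\[
\sum_{t=1}^T\E\bigl[D_{k(t)}(s_t)\bigr]
\le\sum_{t=1}^T\E\Bigl[\ell_t\bigl(D_{k(t)}(s_t)-\gamma D_{k(t)}(s_{t+1})\bigr)\Bigr]+\gamma H^2.
\]
\end{lemma}

By \eqref{eq:pred}, the one-step errors will compare a quantile computed at time $t_{k(t)}$ with a mean computed at time $t$. For $c\ge0$, define the width
\[
w_t(c):=H\Bigl(\sqrt{\frac{c}{2n_t}}+\frac{\ell_t-1}{n_t}\Bigr).
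\]

\begin{lemma}[Planned quantile and running mean]\label{lem:run}
On every sample path, for all $t$, $V\in[0,H]^S$, and $\beta\in(0,1)$,
\[
-w_t\Bigl(\ln\frac1\beta\Bigr)
\;\le\;\rho^\beta_{\phi_{k(t)}(s_t,a_t)}(P^\top V)-\bar P_t^\top V\;\le\;
w_t\Bigl(\ln\frac1{1-\beta}\Bigr).
\]
\end{lemma}

The widths involve the current count $n_t$, which increases at every visit, so they can be summed directly.

\begin{lemma}[Sum of widths]\label{lem:sum}
The largest age $L:=\max_{t\le T}\ell_t$ satisfies $\E[L^2]\le(H\tau)^2$. For every constant $c\ge0$,
\[
\sum_{t=1}^T\E[\ell_tw_t(c)]+H^2\;\le\; B(c):=H^2\tau\sqrt{2cSAT}+H^3\tau^3SA.
\]
\end{lemma}

These four lemmas, proved in Appendix~\ref{app:regret}, give the main result.

\begin{theorem}[Bayesian regret of AQ-BRMDP]\label{thm:main}
For all $\delta>0$, $\ua\in(0,1)$, and $T\ge1$,
\begin{equation}\label{eq:main}
BR(T)\le\gamma B(\kappa)+2\delta SA(H\tau)^{3/2}\sqrt T,
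\qquad
\BRR(T)\le\gamma B(\kappa)+\gamma B(\uk).
\end{equation}
Consequently, with $\widetilde O$ hiding only polylogarithmic factors in $T$ and $1/\delta$,
\begin{align*}
BR(T)&\le\widetilde O\Biggl(\frac{\gamma\sqrt{SAT\ln\frac{e}{1-\ua}}}{(1-\gamma)^2}
+\frac{\delta SA\sqrt T}{(1-\gamma)^{3/2}}+\frac{SA}{(1-\gamma)^3}\Biggr),\\
\BRR(T)&\le\widetilde O\Biggl(\frac{\gamma\sqrt{SAT\ln\frac{1}{\min\{\ua,1-\ua\}}}}{(1-\gamma)^2}
+\frac{SA}{(1-\gamma)^3}\Biggr).
\end{align*}
\end{theorem}

Theorem~2 of \citet{song2026} states these two bounds for $T\ge S^2A$, with $(1-\gamma)^2$ in the denominator of the $\delta$ term. It therefore follows from Theorem~\ref{thm:main}. The gain in that term comes from using that pseudo-episodes are counted at a rate of about $1-\gamma$ per step, through the inequality $t\le Lk(t)$.

Each term has one source. The leading term pays for the distance between a posterior quantile and its mean. The term $SA/(1-\gamma)^3$ pays for the movement of the mean between replanning times and for the boundary term of Lemma~\ref{lem:tel}. The $\delta$ term pays for failures of optimism, and it is absent from the robust regret because $V^*_{\phi_k,\ua}\le V_k$ always holds.

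\section{Conclusions}

Both regret bounds for AQ-BRMDP follow from a telescoping sum and a pathwise comparison with the running posterior mean. The argument applies unchanged to any independent Dirichlet priors whose parameters sum to at least one in each row, and to any history-based schedule with levels in $[\ua,1)$ that satisfies \eqref{eq:sched}. We have not tried to improve the factor $(1-\gamma)^{-2}$ in the leading term. It would be interesting to know whether a variance-dependent form of Lemma~\ref{lem:run} can do so.

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

\section{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

We follow \citet{elder2016}. Hoeffding's lemma \citep{hoeffding1963} states that a centered random variable $Z$ with values in an interval of length $b$ satisfies $\E[e^{\theta Z}]\le e^{\theta^2b^2/8}$ for all real $\theta$.

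\begin{proof}
Draw $P\sim\Dir(\eta)$ and then $Y_1,Y_2,\dots$ independently from $P$. Put
\[
M_j:=\frac{n\mu+\sum_{i\le j}V(Y_i)}{n+j},
\qquad\text{so that}\qquad
M_j-M_{j-1}=\frac{V(Y_j)-M_{j-1}}{n+j}.
\]
Given $Y_1,\dots,Y_{j-1}$, this increment is centered by conjugacy and lies in an interval of length $H/(n+j)$. Moreover $M_0=\mu$, $M_j\to P^\top V$ almost surely, and $\sum_{j\ge1}(n+j)^{-2}\le1/n$. Hoeffding's lemma and bounded convergence give $\E[e^{\theta(P^\top V-\mu)}]\le e^{\theta^2H^2/(8n)}$. By Markov's inequality, for either sign,
\[
\Prob\bigl(\pm(P^\top V-\mu)\ge x\bigr)\le e^{-2nx^2/H^2},\qquad x\ge0.
\]
Let $q:=\rho^\beta_\eta(P^\top V)$. Then $\Prob(P^\top V\ge q)\ge1-\beta$ and $\Prob(P^\top V\le q)\ge\beta$. Thus $e^{-2n(q-\mu)^2/H^2}$ is at least $1-\beta$ if $q\ge\mu$, and at least $\beta$ if $q\le\mu$. Taking logarithms proves the lemma.
\end{proof}

\section{Proofs of Regret Analysis}\label{app:regret}

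\subsection{Proof of Lemma~\ref{lem:opt}}

\begin{proof}
If $\mathcal T$ is a monotone contraction and $\mathcal TV_k\le V_k$, then iterating shows that the fixed point of $\mathcal T$ is at most $V_k$. This applies to the optimality operator defining $V^*_{\phi_k,\ua}$, because $\ua\le\alpha_k$. It applies to the operator defining $V^*$ whenever
\[
(P^c_{s,a})^\top V_k\le\rho^{\alpha_k}_{\phi_k(s,a)}(P^\top V_k)\qquad\text{for all }(s,a).
\]
Given $\F_{t_k}$, the vector $V_k$ and the levels $\alpha_k$ are fixed and $P^c_{s,a}\sim\Dir(\phi_k(s,a))$. So the inequality for $(s,a)$ fails with conditional probability at most $1-\alpha_k(s,a)$. Sum over $(s,a)$ and use \eqref{eq:sched}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tel}}

\begin{proof}
Let $u_t:=\E[(\ell_t-1)D_{k(t)}(s_t)]$, so that $u_1=0$. A restart resets the age to one, and hence
\[
(\ell_{t+1}-1)D_{k(t+1)}(s_{t+1})=X_{t+1}\,\ell_tD_{k(t)}(s_{t+1}).
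\]
The coin $X_{t+1}$ is independent of $\ell_tD_{k(t)}(s_{t+1})$, which gives $u_{t+1}=\gamma\E[\ell_tD_{k(t)}(s_{t+1})]$. Therefore
\[
\E\bigl[D_{k(t)}(s_t)\bigr]
=\E\Bigl[\ell_t\bigl(D_{k(t)}(s_t)-\gamma D_{k(t)}(s_{t+1})\bigr)\Bigr]+u_{t+1}-u_t.
\]
Sum over $t\le T$. Since $\Prob(\ell_T>j)\le\gamma^j$ for integers $j\ge0$, we have $u_{T+1}\le\gamma H\,\E[\ell_T]\le\gamma H^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}

\begin{proof}
Put $\eta:=\phi_{k(t)}(s_t,a_t)$, $m:=\sum_x\eta(x)$, $\mu:=\eta^\top V/m$, and $q:=\rho^\beta_\eta(P^\top V)$. Let $J$ be the set of times $u\in[t_{k(t)},t)$ with $(s_u,a_u)=(s_t,a_t)$. Then $n_t=m+|J|$, and \eqref{eq:pred} gives
\[
n_t\bigl(q-\bar P_t^\top V\bigr)=m(q-\mu)+\sum_{u\in J}\bigl(q-V(s_{u+1})\bigr).
\]
The sum has at most $\ell_t-1$ terms, each in $[-H,H]$. By Lemma~\ref{lem:dir} and $m\le n_t$,
\[
-H\sqrt{\frac{n_t}2\ln\frac1\beta}\le m(q-\mu)\le H\sqrt{\frac{n_t}2\ln\frac1{1-\beta}}.
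\]
Divide by $n_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
For real $x\ge0$ we have $\Prob(\ell_t>1+x)\le\gamma^x\le e^{-x/H}$. A union bound gives $\Prob(L>1+H\ln T+Hy)\le e^{-y}$ for $y\ge0$. Thus $L$ is stochastically dominated by $1+H\ln T+H\xi$, with $\xi$ a unit exponential variable, and $\sqrt{\E[L^2]}\le1+H\ln T+\sqrt2H\le H\tau$.

At the $j$th visit to a state-action pair, $n_t\ge j$. Summing pair by pair, and using Cauchy--Schwarz for the first sum,
\[
\sum_{t=1}^T\frac1{\sqrt{n_t}}\le2\sum_{s,a}\sqrt{N_{T+1}(s,a)}\le2\sqrt{SAT},
\qquad
\sum_{t=1}^T\frac1{n_t}\le SA(1+\ln T).
\]
Hence $\sum_{t\le T}\ell_tw_t(c)\le HL\sqrt{2cSAT}+HL^2SA(\tau-2)$. Take expectations and add $H^2\le H^3\tau^2SA$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $k$ for $k(t)$, $r_t:=r(s_t,a_t)$, and $W_k:=V^{\pi_k}_{\phi_k,\ua}$. For $t\le T$,
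\begin{align}
\E\bigl[V_k(s_t)-\gamma V_k(s_{t+1})\mid\F_t\bigr]&\le r_t+\gamma w_t(\kappa),\label{eq:one}\\
\E\bigl[W_k(s_t)-\gamma W_k(s_{t+1})\mid\F_t\bigr]&\ge r_t-\gamma w_t(\uk),\label{eq:two}\\
\E\bigl[V^{\pi_k}(s_t)-\gamma V^{\pi_k}(s_{t+1})\mid\F_t\bigr]&=r_t.\label{eq:three}
\end{align}
Indeed, $V_k$ is $\F_t$-measurable and $a_t$ attains the maximum in its Bellman equation. By \eqref{eq:pred}, the left side of \eqref{eq:one} therefore equals
\[
r_t+\gamma\Bigl(\rho^{\alpha_k}_{\phi_k(s_t,a_t)}(P^\top V_k)-\bar P_t^\top V_k\Bigr),
\]
and \eqref{eq:one} follows from the upper bound in Lemma~\ref{lem:run} and \eqref{eq:sched}. The same identity for $W_k$, at level $\ua$, and the lower bound in Lemma~\ref{lem:run} give \eqref{eq:two}. For \eqref{eq:three}, condition first on both $\F_t$ and $P^c$ and use the Bellman equation of $V^{\pi_k}$.

Apply Lemma~\ref{lem:tel} to $D_k=V_k-V^{\pi_k}$ and to $D_k=V_k-W_k$. The age $\ell_t$ is $\F_t$-measurable, so \eqref{eq:one}--\eqref{eq:three} and Lemma~\ref{lem:sum} yield
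\[
\sum_{t=1}^T\E\bigl[V_k(s_t)-V^{\pi_k}(s_t)\bigr]\le\gamma B(\kappa),
\qquad
\sum_{t=1}^T\E\bigl[V_k(s_t)-W_k(s_t)\bigr]\le\gamma B(\kappa)+\gamma B(\uk).
\]
Since $V^*_{\phi_k,\ua}\le V_k$, the second inequality proves the bound on $\BRR(T)$.

For $BR(T)$ we must add $\sum_t\E[V^*(s_t)-V_k(s_t)]$. The first $t$ steps are covered by $k(t)$ pseudo-episodes, each contributing at most $L$ of them. So $t\le Lk(t)$, and $g_{k(t)}\le\tau\sqrt{L/t}$. As $k(t)$ is $\F_1$-measurable, Lemma~\ref{lem:opt} gives
\[
\sum_{t=1}^T\E\bigl[V^*(s_t)-V_k(s_t)\bigr]
\le H\delta SA\sum_{t=1}^T\E[g_{k(t)}]
\le2H\delta SA\,\tau\sqrt T\;\E\bigl[\sqrt L\bigr]
\le2\delta SA(H\tau)^{3/2}\sqrt T.
\]
This proves \eqref{eq:main}. The $\widetilde O$ bounds follow because, with $\iota:=\max\{0,\ln(2T^2/\delta)\}$,
\[
\kappa\le(1+\iota)\ln\frac e{1-\ua},
\qquad
\max\{\kappa,\uk\}\le(1+2\iota)\ln\frac1{\min\{\ua,1-\ua\}}.\qedhere
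\]
\end{proof}

\section{Proof of Asymptotic Normality}\label{app:clt}

We use two textbook facts. First, a vector martingale $Z_N$ with $Z_0=0$ and bounded increments satisfies $Z_N/N\to0$ almost surely. If its predictable covariance divided by $N$ converges in probability to a deterministic matrix $\Gamma$, then also $Z_N/\sqrt N\Rightarrow\mathcal N(0,\Gamma)$ \citep[Chapters~2 and~3]{hall1980}. Second, weak convergence of real distributions implies convergence of their quantile functions at every continuity point of the limiting quantile function \citep[Lemma~21.2]{vaart1998}. The quantile function of a normal law, degenerate or not, is continuous on $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $U_N:=V^\pi_{\phi,\alpha}$, $p_s:=P^c_{s,\pi(s)}$, $\eta_s:=\phi(s,\pi(s))$, $m_s:=S+N_s$, and $\bar p_s:=\eta_s/m_s$. Subtracting the two Bellman equations gives
\begin{equation}\label{eq:split}
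\bigl((I-\gamma P^c_\pi)(U_N-V^\pi)\bigr)(s)=\gamma(\bar p_s-p_s)^\top U_N+\gamma b_N(s),
\end{equation}
where $b_N(s):=\rho^\alpha_{\eta_s}(P^\top U_N)-\bar p_s^\top U_N$.

Let $e_x$ denote the $x$th unit vector, and let $Z_N^s:=\sum_{i<N}\mathbb I\{s_i=s\}(e_{s_{i+1}}-p_s)$. Then $m_s(\bar p_s-p_s)=Z_N^s+O(1)$. The martingale $(Z_N^s)_s$ has block-diagonal predictable covariance with blocks $N_s\Sigma_s$, where $\Sigma_s:=\diag(p_s)-p_sp_s^\top$. Hence $\bar p_s\to p_s$ almost surely, and the vectors $\sqrt N(\bar p_s-p_s)$ converge jointly in law to independent $\mathcal N(0,\Sigma_s/\bar n_s)$ vectors. Lemma~\ref{lem:dir} gives $b_N\to0$, so \eqref{eq:split} shows that $U_N\to V^\pi$ almost surely. By Slutsky's theorem, $\sqrt N$ times the first term on the right of \eqref{eq:split} converges, jointly in $s$, to $\mathcal N(0,\gamma^2\diag(\sigma^2))$.

It remains to show that $\sqrt N\,b_N(s)\to z_\alpha\sigma(s)$ almost surely. Fix a data sequence on which the almost sure limits above hold and $N_s/N\to\bar n_s$. Put $v_N(x):=U_N(x)-\bar p_s^\top U_N$, so that $\eta_s^\top v_N=0$ and $b_N(s)=\rho^\alpha_{\eta_s}(P^\top v_N)$. Represent $P$ as $G/\sum_xG(x)$, where the $G(x)$ are independent and $G(x)$ is a sum of $\eta_s(x)$ independent unit exponentials. Then
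\[
\sqrt{m_s}\,P^\top v_N
=\frac{\sum_xv_N(x)\,\bigl(G(x)-\eta_s(x)\bigr)/\sqrt{m_s}}{\sum_xG(x)/m_s}.
\]
The denominator tends to one in probability. Also $(G(x)-\eta_s(x))/\sqrt{m_s}\Rightarrow\mathcal N(0,p_s(x))$, by the central limit theorem if $p_s(x)>0$ and by Chebyshev's inequality otherwise. Since $v_N(x)\to V^\pi(x)-p_s^\top V^\pi$, the ratio converges in law to $\mathcal N(0,\bar n_s\sigma^2(s))$. Taking $\alpha$-quantiles gives $\sqrt{m_s}\,b_N(s)\to z_\alpha\sqrt{\bar n_s}\,\sigma(s)$, and $m_s/N\to\bar n_s$ finishes the proof.
\end{proof}

\end{document}
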